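# A short proof of the fixed point theorem for dictionary learning algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mailhé and Plumbley showed that, with a known support and under rank conditions, the fixed points of Sparsenet and MOD coincide with the critical points of the residual energy, and that those of K-SVD form a subset which can be strictly smaller. This note gives a shorter, self-contained proof. It rests on one observation: once the coefficients are optimal, rescaling the atoms cannot lower the error. Each algorithm then takes a few lines, and neither the Gram matrix argument nor the singular vector analysis of the original proof is needed. The proof also shows that the fixed points of all three algorithms are critical without any rank condition.**

***Index Terms*—Dictionary learning, Fixed points, Alternating minimization, Sparse coding**

## I. Introduction

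A sparse representation approximates a signal using a small number of *atoms*, taken from the columns of a matrix called a *dictionary*. Sparsenet [1], the Method of Optimal Directions (MOD) [2] and K-SVD [3] are three classical ways to fit that matrix to training data.

Mailhé and Plumbley [4] compared these algorithms when the support of the representation is given. Their main result identifies the fixed points of Sparsenet and MOD with the critical points of the error, and places the fixed points of K-SVD among them [4, Theorems 1, 2 and 4]. Their proof, the only one we know of, has two long parts. For MOD, it derives a linear system for the normalization factors and proves that the matrix of this system, a Gram matrix of rank-one terms, is invertible. For K-SVD, it characterizes the critical points through the singular vectors of restricted error matrices.

We remove both parts by comparing values of the cost function. The MOD argument becomes one inequality, in which the normalization factors never have to be determined. The K-SVD argument only uses the fact that each step is an exact minimization. No result of [4] is assumed.

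The ingredients are familiar. Moving scale factors between atoms and coefficients is standard, and Dai, Xu and Wang [5] use it in this same known support problem. Uschmajew [6] uses it to dispose of the normalization in rank-one tensor approximation. The K-SVD step was designed as a best rank-one approximation [3]. Deducing criticality from blockwise optimality is usual in block coordinate descent, see [7] for an instance in dictionary learning. Our contribution is to combine these ideas into a direct proof of the theorem of [4].

## II. Problem and algorithms

We work in the setting of [4, Section III]. All matrices are real.

**Problem 1** (Learning with a known support). *For data $\mathbf Y\in\mathbb R^{D\times N}$ and a support $\mathbf\Gamma\in\{0,1\}^{M\times N}$, find $\mathbf\Phi\in\mathbb R^{D\times M}$ and $\mathbf X\in\mathbb R^{M\times N}$ that minimize*

$$f(\mathbf\Phi,\mathbf X)=\|\mathbf Y-\mathbf\Phi\mathbf X\|_{\mathrm F}^2, \tag{1}$$

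*where the columns $\boldsymbol\varphi_m$ of $\mathbf\Phi$ have unit norm and $\operatorname{supp}(\mathbf X)\subseteq\operatorname{supp}(\mathbf\Gamma)$.*

A coefficient matrix is *admissible* if it obeys the support constraint. A *point* is a pair $(\mathbf\Phi,\mathbf X)$ that obeys both constraints, as every output of the algorithms below does. We also evaluate $f$ on dictionaries that are not normalized.

Let $\mathbf x^m$ be row $m$ of $\mathbf X$, $\gamma_n$ the set of atoms allowed for the signal $\mathbf y_n$, and $\gamma^m$ the set of signals allowed to use atom $m$. An index set in subscript selects columns. We write

$$\mathbf R=\mathbf Y-\mathbf\Phi\mathbf X,\qquad \mathbf G=\mathbf R\mathbf X^T,$$

and $\mathbf g_m$ for column $m$ of $\mathbf G$.

We use only the basic facts about linear least squares: the minimizers are the zeros of the gradient, the pseudo-inverse gives one of them, and it is the only one when the linear map is injective.

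An iteration of each algorithm is a coefficient update followed by a dictionary update.

### A. Coefficient update

All three algorithms replace $\mathbf X$ by the admissible matrix $\mathbf C(\mathbf\Phi)$ whose column $n$ equals $\mathbf\Phi_{\gamma_n}^+\mathbf y_n$ on $\gamma_n$. This matrix minimizes $f(\mathbf\Phi,\cdot)$ over the admissible matrices. It is the only minimizer when every sub-dictionary $\mathbf\Phi_{\gamma_n}$ has full column rank.

### B. Dictionary update

*1) Sparsenet:* Given a step size $\alpha>0$, for $m=1,\dots,M$ in turn, compute $\mathbf g_m$ at the current point and set

$$\boldsymbol\varphi_m\leftarrow\frac{\boldsymbol\varphi_m+\alpha\mathbf g_m}{\|\boldsymbol\varphi_m+\alpha\mathbf g_m\|_2}. \tag{2}$$

*2) MOD:* Compute $\mathbf Y\mathbf X^+$, which minimizes $f(\cdot,\mathbf X)$ over $\mathbb R^{D\times M}$, and take its normalized columns as the new atoms.

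*3) K-SVD:* For $m=1,\dots,M$ in turn, form $\mathbf E=[\mathbf R+\boldsymbol\varphi_m\mathbf x^m]_{\gamma^m}$ at the current point and set

$$\boldsymbol\varphi_m\leftarrow\underset{\|\mathbf v\|_2=1}{\operatorname{argmax}}\ \|\mathbf v^T\mathbf E\|_2^2,\qquad\text{then}\qquad \mathbf x^m_{\gamma^m}\leftarrow\boldsymbol\varphi_m^T\mathbf E. \tag{3}$$

With atom $m$ set to $\mathbf v$ and its allowed coefficients to a row $\mathbf z$, the cost is $\|\mathbf E-\mathbf v\mathbf z\|_{\mathrm F}^2$ plus a constant. For a unit vector $\mathbf v$, expanding the squares gives

$$\|\mathbf E-\mathbf v\mathbf z\|_{\mathrm F}^2=\|\mathbf E\|_{\mathrm F}^2-\|\mathbf v^T\mathbf E\|_2^2+\|\mathbf z-\mathbf v^T\mathbf E\|_2^2. \tag{4}$$

So step (3) returns a best pair $(\mathbf v,\mathbf z)$, and its row is the unique best row for its atom. The pair remains best when $\mathbf v$ ranges over all of $\mathbb R^D$, because the norm of $\mathbf v$ can be moved into $\mathbf z$.

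A point is *fixed* if one iteration is defined there (no zero vector has to be normalized) and returns it. For K-SVD we only ask that some choice of maximizers in (3) returns it, so the inclusions below hold for every rule on signs and ties. Each atom is replaced once per iteration. Hence, in an iteration started at a fixed point, every step returns the atom it received.

## III. Fixed points of Sparsenet and MOD

### A. Critical points of the cost function

The gradient of $f$ with respect to $\mathbf\Phi$ is $-2\mathbf G$. The gradient with respect to the allowed entries of $\mathbf X$ vanishes exactly at the least-squares solutions. A point is therefore *critical* if and only if

$$\mathbf X\text{ minimizes }f(\mathbf\Phi,\cdot)\text{ over the admissible matrices, and }\mathbf G=0. \tag{5}$$

When $\mathbf X=\mathbf C(\mathbf\Phi)$, only the condition $\mathbf G=0$ remains to be checked.

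### B. Rescaling the atoms

The difficulty is that an update might stretch the atoms and then be undone by the normalization. The following inequality deals with it.

**Lemma 1.** *If $\mathbf X=\mathbf C(\mathbf\Phi)$, then $f(\mathbf\Phi,\mathbf X)\le f(\mathbf\Phi\mathbf\Lambda,\mathbf X)$ for every diagonal matrix $\mathbf\Lambda$.*

*Proof:* The matrix $\mathbf\Lambda\mathbf X$ is admissible, so $f(\mathbf\Phi,\mathbf X)\le f(\mathbf\Phi,\mathbf\Lambda\mathbf X)=f(\mathbf\Phi\mathbf\Lambda,\mathbf X)$. ■

### C. Fixed points for Sparsenet

**Theorem 1.** *A point is fixed for Sparsenet if and only if it is critical and $\mathbf X=\mathbf C(\mathbf\Phi)$.*

*Proof:* At a fixed point $\mathbf X=\mathbf C(\mathbf\Phi)$, since (2) does not touch the coefficients. By (2), each $\mathbf g_m$ is a multiple of $\boldsymbol\varphi_m$. Lemma 1 then shows that $t\mapsto f(\mathbf\Phi+t\mathbf G,\mathbf X)$ is minimal at $t=0$. Its derivative there is $-2\|\mathbf G\|_{\mathrm F}^2$, so $\mathbf G=0$.

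Conversely, if $\mathbf X=\mathbf C(\mathbf\Phi)$ and $\mathbf G=0$, neither update changes anything. ■

This is a variational form of the observation in [4] that each atom is orthogonal to its gradient. In this form it applies to MOD just as quickly.

### D. Fixed points for MOD

**Theorem 2.** *Every fixed point of MOD is critical and satisfies $\mathbf X=\mathbf C(\mathbf\Phi)$. The converse holds when $\mathbf X$ has full row rank.*

*Proof:* At a fixed point, $\mathbf X=\mathbf C(\mathbf\Phi)$ and $\mathbf Y\mathbf X^+=\mathbf\Phi\mathbf\Lambda$ for some diagonal $\mathbf\Lambda$. By Lemma 1,

$$f(\mathbf\Phi,\mathbf X)\le f(\mathbf\Phi\mathbf\Lambda,\mathbf X)=\min_{\mathbf\Psi\in\mathbb R^{D\times M}}f(\mathbf\Psi,\mathbf X). \tag{6}$$

Thus $\mathbf\Phi$ also minimizes $f(\cdot,\mathbf X)$, and $\mathbf G=0$.

Conversely, $\mathbf G=0$ makes $\mathbf\Phi$ a minimizer of $f(\cdot,\mathbf X)$. With full row rank it is the only one, so $\mathbf Y\mathbf X^+=\mathbf\Phi$. If also $\mathbf X=\mathbf C(\mathbf\Phi)$, neither update changes anything. ■

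## IV. Fixed points of K-SVD

K-SVD also rewrites the coefficients during its dictionary update. At a fixed point this has no effect, as was shown by computation in [4, Lemma 3]. Here it follows from the uniqueness in (4).

**Theorem 3.** *Every fixed point of K-SVD is critical and satisfies $\mathbf X=\mathbf C(\mathbf\Phi)$.*

*Proof:* Suppose that step $m$ starts from $(\mathbf\Phi,\mathbf C(\mathbf\Phi))$, as step 1 does. It returns the same atom, together with the unique best row for that atom. The current row is already best, because $\mathbf C(\mathbf\Phi)$ minimizes $f(\mathbf\Phi,\cdot)$, so the step changes nothing. By induction every step starts and ends at $(\mathbf\Phi,\mathbf C(\mathbf\Phi))$, and $\mathbf X=\mathbf C(\mathbf\Phi)$.

As the output of step $m$, the atom $\boldsymbol\varphi_m$ minimizes $f$ over $\mathbb R^D$ with all other variables held fixed. Hence $\mathbf g_m=0$ for every $m$. ■

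The main result of [4] follows.

**Theorem 4** (Mailhé and Plumbley).

*(a) Consider a point whose sub-dictionaries have full column rank. It is fixed for Sparsenet if and only if it is critical. If in addition $\mathbf X$ has full row rank, the same equivalence holds for MOD.*

*(b) A fixed point of K-SVD is always critical and fixed for Sparsenet. It is fixed for MOD whenever $\mathbf X$ has full row rank.*

*(c) For some data, there is a critical point that meets both rank conditions and is fixed for Sparsenet and MOD, but from which K-SVD strictly lowers the error.*

*Proof:* (a) With full rank sub-dictionaries, the minimizer in (5) is unique, so a critical point satisfies $\mathbf X=\mathbf C(\mathbf\Phi)$. Apply Theorems 1 and 2.

(b) Combine Theorem 3 with Theorems 1 and 2.

(c) We use the example of [4]:

$$\mathbf Y=\begin{pmatrix}2&2\\-1&1\end{pmatrix},\quad \mathbf\Gamma=\begin{pmatrix}1&1\end{pmatrix},\quad \mathbf\Phi=\begin{pmatrix}0\\1\end{pmatrix},\quad \mathbf X=\begin{pmatrix}-1&1\end{pmatrix}.$$

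Here $\mathbf X=\mathbf\Phi^T\mathbf Y=\mathbf C(\mathbf\Phi)$, $\mathbf G=0$ and both rank conditions hold. The point is thus critical, and fixed for Sparsenet and MOD by (a). In (3) we have $\mathbf E=\mathbf Y$ and $\|\mathbf v^T\mathbf E\|_2^2=8v_1^2+2v_2^2$. So K-SVD moves the atom to $\pm(1,0)^T$, and by (4) the error drops from 8 to 2. ■

## V. The rank deficient case

The two rank conditions in Theorem 4 are the hypotheses of Lemma 1 and Theorem 2 of [4]. They are not repeated in every statement of that paper which relies on them, so we check that neither can be dropped.

*Sub-dictionaries.* Let $\mathbf\Gamma$ be the $2\times3$ matrix of ones and

$$\mathbf Y=\begin{pmatrix}2&2&2\end{pmatrix},\quad\mathbf\Phi=\begin{pmatrix}1&1\end{pmatrix},\quad\mathbf X=\begin{pmatrix}2&0&1\\0&2&1\end{pmatrix}.$$

The residual is zero, so the point is critical, and $\mathbf X$ has full row rank. However $\mathbf C(\mathbf\Phi)=\mathbf\Gamma\ne\mathbf X$, so none of the algorithms fixes it.

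*Coefficients.* Keep the same $\mathbf\Gamma$, let $\mathbf\Phi$ be the $2\times2$ identity and let $\mathbf Y=\mathbf X=\mathbf\Gamma$. Then $\mathbf X=\mathbf C(\mathbf\Phi)$, and step $m$ of K-SVD sees $\mathbf E=\boldsymbol\varphi_m(1\ 1\ 1)$, so the point is fixed for K-SVD. However $\mathbf Y\mathbf X^+$ is the orthogonal projector onto the span of $(1,1)^T$, so MOD sends both atoms to $(1,1)^T/\sqrt2$. The inclusion of the K-SVD fixed points in those of MOD [4, Theorem 4] must therefore be read with the rank condition on $\mathbf X$.

## VI. Conclusion

The fixed point comparison of Sparsenet, MOD and K-SVD follows from the optimality of the least-squares coefficients, the identity $f(\mathbf\Phi\mathbf\Lambda,\mathbf X)=f(\mathbf\Phi,\mathbf\Lambda\mathbf X)$ and the completed square (4). The rank conditions serve only to make least-squares solutions unique when passing from critical points to fixed points. In particular, every fixed point of MOD is critical and fixed for Sparsenet even when $\mathbf X$ is rank deficient, a case not covered by [4, Theorem 2].

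The argument says nothing about which fixed point is reached from a given initialization. It therefore does not explain the gain observed in [4] when K-SVD is started from the output of Sparsenet.
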